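# Eigenvalue spectra of dense directed complex networks without replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a weighted directed network decide whether a dynamical system built on it is linearly stable. Baron used the replica method to find their density, the boundary of their support and the outliers, for a general degree distribution and correlated reciprocal weights. We give a direct proof of these formulae. Removing one node leads to a fixed-point equation for one complex number, and inversion in a sphere shows that the underlying map is a contraction. For the regularised resolvent, and for the eigenvalue distribution of symmetric networks, the mean degree may diverge at any rate. For the eigenvalue distribution of asymmetric networks, and for outliers, we require it to exceed every power of the logarithm of the network size, and we impose mild tail conditions. The outlier theorem also needs the relative degrees to be bounded and close to their limiting support.

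## I. Introduction

Random matrices have been used to study the stability of large interacting systems since the work of May [1]. When all components are statistically alike, the eigenvalues fill an ellipse [2]. Baron [3] showed how the spectrum changes on a dense network with unequal degrees, and Ref. [4] extended his results to other structured ensembles. These derivations use replicas and a saddle-point approximation. Related equations for undirected networks appear in Refs. [5, 6].

Rigorous results exist for neighbouring ensembles. References [7, 8] treat inhomogeneous matrices with independent entries. Han and Song [9] allow correlated reciprocal entries if these have a density and the variance profile is doubly stochastic. Carpenter and O'Rourke [10] prove the elliptic law on homogeneous graphs with $N$ nodes and mean degree $N^{q}$, where $q\log\log N\to\infty$. We know of no earlier proof that covers both unequal degrees and partially correlated weights on a random network.

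In this work, we prove the general results of Ref. [3] under the assumptions of Section II. One Schur complement and one contraction estimate replace the annealed network, the replicas and the saddle point. They treat the inside and the outside of the bulk together, and they show which solution to select. To reach the eigenvalues themselves, we give a short elementary bound on the least singular value. The corresponding step in Ref. [10], which assumes only finite variance, takes about twenty pages.

Several ingredients are borrowed. The regularisation is Girko's Hermitisation [11], and its $2\times2$ cavity form is from Ref. [12]. The singular value bound combines decoupling [13, 14] with the idea of sorting coordinates by size [15]. We quote one substantial theorem [16]. It is used only to justify an assumption of Ref. [3], that the centred matrix has no eigenvalues outside the bulk.

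Section II defines the ensemble and Section III describes the method. Section IV states the results, Section V gives examples and Section VI says what remains open. The remaining proofs are in the Supplemental Material (SM).

## II. Random matrix ensemble

### A. Weights and connections

The nodes have prescribed degrees $k_1,\dots,k_N\ge0$ with mean $p$, and we write $x_i=k_i/p$. The real matrix $a$ has zero diagonal, and the pairs $(a_{ij},a_{ji})$, $i<j$, are independent. Each pair is drawn from a law $\pi$ with probability
$$f_{ij}=\frac{k_ik_j}{pN},$$
and is zero otherwise. Under $\pi$, both weights have mean $\mu/p$ and variance $\sigma^2/p$, and their covariance is $\Gamma\sigma^2/p$. The parameters $\mu,\sigma,\Gamma$ are fixed as $N\to\infty$. Dividing $a$ and $\mu$ by $\sigma$, we take $\sigma=1$.

### B. Well-connected and dense networks

The following assumption makes precise the conditions of Ref. [3], and is in force throughout.

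**(W)** We have $p\to\infty$ and $\max_i k_i^2\le pN/2$. The fourth moments of $\pi$ are $o(1/p)$. The empirical law of the $x_i$ converges weakly to a law $\nu$ of mean one.

Reference [3] describes its networks as dense, without giving a rate. Where we need one, we use the following.

**(D)** The mean degree $p$ grows faster than every power of $\log N$, and $N^{-1}\sum_i x_i^{1+\kappa}$ is bounded for some $\kappa\in(0,1]$. The fourth moments of $\pi$ are $O(p^{-2})$. A weight exceeds $p^{-1/3}$ in modulus with $\pi$-probability $o(1/(Np))$.

For such $p$, the conditions on $\pi$ hold for weights $\mu/p+\xi/\sqrt p$ with a fixed Gaussian or bounded law, discrete or not. If $p\ge N^c$ for some $c>0$, they hold for every fixed law with all moments finite.

We write $\langle h\rangle=\int h\,d\nu$ and $\langle h\rangle_N=N^{-1}\sum_i h(x_i)$. The symbol $\mathbb E$ denotes the ensemble average, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line.

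## III. Calculating the eigenvalue spectrum

### A. Eigenvalue potential and resolvent

For $\eta\geq0$, let
$$\Phi_N(\omega,\eta)=\frac1N\log\det\big[(\omega-a)^*(\omega-a)+\eta^2\big],\qquad G_N=\partial_\omega\Phi_N .$$
The empirical eigenvalue distribution is $\rho_N=\pi^{-1}\partial_{\bar\omega}\partial_\omega\Phi_N(\cdot,0)$. Replica calculations are based on this potential with an infinitesimal $\eta$ [2, 17].

### B. Reduction to a contraction

Fix $\omega\ne0$. For $A\in\mathbb C$ and $u\ge0$, put
$$\Omega=\omega-\Gamma xA,\qquad F=|\Omega|^2+x^2u^2,\qquad \theta=\langle x^2/F\rangle .$$
In SM Section S2 we remove one node from the network and arrive at
$$A=\langle x\bar\Omega/F\rangle,\qquad \theta\le1,\qquad u(1-\theta)=0. \tag{1}$$

**Lemma 1.** *If $|\Gamma|<1$, Eqs. (1) have exactly one solution $(A,u)$. If $|\Gamma|=1$ and some solution has $\theta<1$, there is no other.*

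*Proof.* For given $A$, the quantity $\theta\in(0,\infty]$ decreases strictly and continuously to zero as $u$ grows. So the last two conditions determine $u=u(A)$. Let $T(A)=\langle x\bar\Omega/F\rangle$, and consider the vector $y=(\bar\Omega,xu)\in\mathbb R^3$. Since $u=u\theta$, we have $(T,u)=\langle x\,y/|y|^2\rangle$.

Inversion in the unit sphere satisfies
$$\left|\frac{y}{|y|^2}-\frac{y'}{|y'|^2}\right|=\frac{|y-y'|}{|y|\,|y'|}.$$
For two values $A,A'$, the Cauchy–Schwarz inequality therefore gives
$$|T-T'|^2+(u-u')^2\le\theta\theta'\big[\Gamma^2|A-A'|^2+(u-u')^2\big].$$
This proves the second claim. It also gives $|T-T'|\le|\Gamma||A-A'|$, which proves the first. ∎

The limiting resolvent will be
$$G(\omega)=\langle\bar\Omega/F\rangle=\frac{1-u^2+\Gamma A^2}{\omega}. \tag{2}$$
The second form follows on multiplying the first by $\omega=\Omega+\Gamma xA$.

## IV. General results

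### A. Bulk region of the eigenvalue spectrum

For $|\Gamma|<1$, define the bulk region by $\mathcal B=\{\omega\neq0:u>0\}$. Call $\omega\ne0$ *regular* if $F>0$ throughout the support of $\nu$. Every point off the two coordinate axes is regular. All non-zero points are regular if $\nu$ is finitely supported or uniform on an interval (SM Section S3).

**Theorem 1.** *Assume (W) and $|\Gamma|<1$.*

*(a) For every $\omega\ne0$,*
$$\lim_{\eta\to0}\limsup_{N\to\infty}\mathbb E|G_N(\omega,\eta)-G(\omega)|=0 .$$

*(b) If (D) also holds, $\rho_N$ converges weakly in probability to the probability measure $\rho=\pi^{-1}\partial_{\bar\omega}G$, where the derivative is distributional.*

*(c) The set $\mathcal B$ is open, and $G$ is holomorphic outside $\overline{\mathcal B}\cup\{0\}$. In $\mathcal B$, the density $\pi^{-1}\partial_{\bar\omega}G$ is smooth and strictly positive, and*
$$G=\left\langle\frac{\bar\Omega}{|\Omega|^2-x^2g}\right\rangle,\qquad \bar\Omega=\bar\omega-\Gamma xm\,\frac{\omega-\Gamma\bar\omega}{1-\Gamma^2}. \tag{3}$$
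*Here $(m,g)$ is the unique real solution with $g<0$ of*
$$1=\left\langle\frac{x^2}{|\Omega|^2-x^2g}\right\rangle,\qquad m=\left\langle\frac{x}{|\Omega|^2-x^2g}\right\rangle . \tag{4}$$

*(d) A regular point $\omega=\omega_1+i\omega_2$ lies on $\partial\mathcal B$ if and only if, for some real $h$,*
$$1=\langle x^2/F_h\rangle,\quad h=\langle x/F_h\rangle,\quad F_h=\omega_1^2\Big(1-\frac{\Gamma xh}{1+\Gamma}\Big)^2+\omega_2^2\Big(1+\frac{\Gamma xh}{1-\Gamma}\Big)^2. \tag{5}$$

These are Eqs. (14), (15) and (10) of Ref. [3]. Its Eq. (13) for the edge of the bulk is the case $\omega_2=0$ of (5).

### B. Symmetric matrices

**Theorem 2.** *Assume (W) and $\Gamma=1$. Then $\rho_N$ converges weakly in probability to the law on $\mathbb R$ whose Stieltjes transform, for $\operatorname{Im}\omega>0$, is given by*
$$G=\left\langle\frac1{\omega-xA}\right\rangle,\qquad A=\left\langle\frac x{\omega-xA}\right\rangle . \tag{6}$$
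*The second equation has exactly one solution with $\operatorname{Im}A\le0$.*

### C. Outlier eigenvalues

For $|\Gamma|\le1$, let $\mathcal E$ be the set of $\omega\neq0$ for which (1) has a solution with $\theta<1$ and with $\Omega\neq0$ on the support of $\nu$. For $|\Gamma|<1$, these are exactly the regular points outside $\overline{\mathcal B}$.

**Theorem 3.** *Assume (W) and (D). Suppose that $\nu$ has bounded support and that $\max_i\operatorname{dist}(x_i,\operatorname{supp}\nu)\to0$. Then $\|a\|\le C$ w.h.p., the set $\mathcal E$ is open, and $A$ is holomorphic on it. Consider the roots $\lambda\in\mathcal E$ of*
$$1=\mu\left\langle\frac{x^2}{\lambda-\Gamma xA}\right\rangle,\qquad\text{where}\quad A=A(\lambda)=\left\langle\frac{x}{\lambda-\Gamma xA}\right\rangle . \tag{7}$$
*Let $O$ be a bounded open set with closure in $\mathcal E$ and no root on its boundary. Then w.h.p. $O$ contains as many eigenvalues of $a$ as roots, counted with multiplicity.*

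Equations (6) and (7) are Eqs. (17) and (21) of Ref. [3].

## V. Recovering known results

For $\nu=\delta_1$, Eqs. (4) give $m=1$ and the elliptic law. The outlier is $\mu+\Gamma/\mu$, and the condition $\theta<1$ reads $|\mu|>1$.

For $\Gamma=0$, the bulk is the disc of radius $\langle x^2\rangle^{1/2}$. In the setting of Theorem 3, there is an outlier at $\mu\langle x^2\rangle$ when this point lies outside the closed disc. By (2), the mass of $\rho$ beyond radius $|\omega|$ is $u^2$. For the Barabási–Albert degree law $d\nu=dx/(2x^3)$, $x\ge\frac12$, this mass is $4|\omega|^2/(e^{4|\omega|^2}-1)$, in agreement with Ref. [3].

## VI. Outlook

We have not proved Theorem 1(b) under (W) alone. Even for equal degrees, convergence at arbitrarily slow growth of $p$ is left as a conjecture in Ref. [10].

Some growth condition is necessary in Theorem 3. For symmetric weights $\pm p^{-1/2}$, the quantity $\|a\|^2$ is at least the largest realised degree divided by $p$. This ratio diverges when $p\ll\log N$.

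---

# Supplemental Material

## S1. Overview

Sections S2 and S3 replace the replica calculation and prove Theorem 1(a), (c) and (d). Section S4 proves Theorem 1(b). Sections S5 and S6 prove Theorems 2 and 3.

We use the Efron–Stein inequality in the following form. If $\phi^{(i)}$ does not depend on the edges at node $i$, then $\operatorname{Var}\phi\le\sum_i\mathbb E|\phi-\phi^{(i)}|^2$.

## S2. Finding the resolvent

### A. Removing a node

Let $z=a-\mathbb Ea$ and $\epsilon^2=p^{-1}+p\,\mathbb E_\pi(a_{12}^4+a_{21}^4)$. By (W), $\epsilon\to0$ and $x_ix_j/N\le1/p$. For $i\ne j$,
$$\mathbb Ez_{ij}^2=\frac{x_ix_j}N\big(1+O(p^{-1})\big),\quad \mathbb Ez_{ij}z_{ji}=\frac{x_ix_j}N\big(\Gamma+O(p^{-1})\big),\quad \mathbb Ez_{ij}^4\le C\epsilon^2\frac{x_ix_j}N. \tag{S1}$$

Take $0<\eta\le1$ and $Y=\omega-z$, and set
$$\mathcal G=\begin{pmatrix}Y&-\eta\\ \eta&Y^*\end{pmatrix}^{-1}=\begin{pmatrix}Y^*(YY^*+\eta^2)^{-1}&\eta(Y^*Y+\eta^2)^{-1}\\-\eta(YY^*+\eta^2)^{-1}&Y(Y^*Y+\eta^2)^{-1}\end{pmatrix}.$$
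Then $\|\mathcal G\|\le1/\eta$. We regard $\mathcal G$ as an array of $2\times2$ blocks $\mathcal G_{ij}$ indexed by nodes, and define
$$Q=\frac1N\sum_jx_j\,\mathbb E\mathcal G_{jj}=\begin{pmatrix}A_N&u_N\\-u'_N&\bar A_N\end{pmatrix},\qquad u_N,u_N'>0 .$$

Let $\mathcal G^{(i)}$ be the same inverse with node $i$ removed, padded with zeros. With $Z_{ij}=\operatorname{diag}(z_{ij},z_{ji})$, the Schur complement formula reads
$$\mathcal G_{ii}^{-1}=\begin{pmatrix}\omega&-\eta\\ \eta&\bar\omega\end{pmatrix}-\Sigma_i,\qquad \Sigma_i=\sum_{j,k}Z_{ij}\mathcal G^{(i)}_{jk}Z_{ki}. \tag{S2}$$

Condition on $\mathcal G^{(i)}$. The terms of $\Sigma_i$ with $j=k$ are independent, and those belonging to different unordered pairs $\{j,k\}$ are uncorrelated. So each entry of $\Sigma_i$ has variance at most
$$C\frac{x_i\epsilon^2}{\eta^2}+C\frac{x_i^2}{N^2}\sum_{j,k}x_jx_k\|\mathcal G^{(i)}_{jk}\|^2\le C\frac{x_i\epsilon^2}{\eta^2},$$
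where we used $x_ix_k/N\le1/p$. Up to $O(x_i/(p\eta))$, the conditional mean of $\Sigma_i$ is $x_iN^{-1}\sum_jx_j\mathcal G^{(i)}_{jj}$ with its diagonal multiplied by $\Gamma$.

The matrix $\mathcal G-\mathcal G^{(i)}$ has rank at most two. Removing a node therefore changes $N^{-1}\sum_jx_j\mathcal G_{jj}$ by at most $C\max_jx_j/(N\eta)\le C/(\eta\sqrt{Np})$. By Efron–Stein, this average is within $C\epsilon/\eta$ of $Q$ in $L^2$, with or without node $i$.

Thus (S2) is within $C(1+x_i)\epsilon/\eta$ of $M(x_i)^{-1}$ in $L^2$, where
$$M(x)=\frac1{F_N}\begin{pmatrix}\bar\Omega_N&\eta+xu_N\\-\eta-xu'_N&\Omega_N\end{pmatrix},\qquad \begin{aligned}\Omega_N&=\omega-\Gamma xA_N,\\ F_N&=|\Omega_N|^2+(\eta+xu_N)(\eta+xu_N').\end{aligned}$$
We have $\|M\|\le1/\eta$, because $M^{-1}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ has Hermitian part at least $\eta$. The resolvent identity now gives
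$$\big(\mathbb E\|\mathcal G_{ii}-M(x_i)\|^2\big)^{1/2}\le C\eta^{-3}\min\{1,(1+x_i)\epsilon\}. \tag{S3}$$

### B. Taking the limit

Put $\delta=\langle(1+x)\min\{1,(1+x)\epsilon\}\rangle_N$. The $x_i$ are uniformly integrable by (W), so $\delta\to0$. Also $\delta\ge\epsilon$ for large $N$. Let $\eta=\eta_N\to0$ be any sequence with $\eta\ge\delta^{1/7}$, and keep $\omega$ in a bounded set.

Averaging (S3) with weights $x_i$ gives
$$A_N=\langle x\bar\Omega_N/F_N\rangle_N+O(\eta^4),\qquad u_N=\langle x(\eta+xu_N)/F_N\rangle_N+O(\eta^4), \tag{S4}$$
and the second equation also holds for $u'_N$. Since $Y^*Y$ and $YY^*$ have the same spectrum, the unweighted average gives
$$(u_N-u_N')\langle x/F_N\rangle_N=O(\eta^4).$$

The bound $\|Q\|\le1/\eta$ implies $F_N\le C(1+x)^2\eta^{-2}$, so $\langle x/F_N\rangle_N\ge c\eta^2$. Hence $u_N-u'_N\to0$. Moreover, for large $N$,
$$u_N\big(1-\langle x^2/F_N\rangle_N\big)=\eta\langle x/F_N\rangle_N+O(\eta^4)>0,$$
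so that $\langle x^2/F_N\rangle_N<1$.

Suppose that $u_N\le u_N'$, the other case being symmetric. Then $|\Omega_N|$ and $\eta+xu_N$ are at most $F_N^{1/2}$, and (S4) gives $|A_N|,u_N\le1+o(1)$. It follows that $|\omega|\le F_N^{1/2}+2x$, and hence $\langle1/F_N\rangle_N\le9/|\omega|^2$.

Fix $\omega\neq0$, and take a subsequence along which $(A_N,u_N)\to(A,u)$. Realise the weak convergence in (W) as almost sure convergence. Fatou's lemma gives $\theta\le1$, so $F>0$ $\nu$-almost everywhere. The integrands in (S4), and $\bar\Omega_N/F_N$, then converge almost surely and are bounded in $L^2$. So their averages converge, and $(A,u)$ solves (1). Whenever Lemma 1 gives uniqueness, the whole sequence converges and $\langle\bar\Omega_N/F_N\rangle_N\to G(\omega)$.

It remains to restore the mean. With $v=(x_i/\sqrt N)_i$,
$$a=z+\mu vv^T-\mu\operatorname{diag}(v_i^2). \tag{S5}$$
The second term has rank one and the third has norm $O(1/p)$. Replacing $z$ by $a$ thus changes the normalised traces of the four $N\times N$ blocks of $\mathcal G$ by $O(1/(N\eta)+1/(p\eta^2))=o(1)$.

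By (S3), therefore, $\mathbb E|G_N(\omega,\eta_N)-G(\omega)|\to0$ for $|\Gamma|<1$. This holds for every sufficiently slow sequence $\eta_N$, which proves Theorem 1(a). We have also shown, uniformly for bounded $\omega\neq0$, that
$$\mathbb E|G_N|\le\frac3{|\omega|}+o(1),\qquad \mathbb E\,\frac1N\sum_j\frac{\eta}{s_j^2+\eta^2}\le\frac3{|\omega|}+o(1), \tag{S6}$$
where the $s_j$ are the singular values of $\omega-a$.

## S3. General results for the bulk region

In this section $|\Gamma|<1$.

### A. The explicit formulae

Suppose that $\theta=1$, and put $m=\langle x/F\rangle$ and $g=-u^2$. The first of Eqs. (1) becomes $A=m\bar\omega-\Gamma\bar A$, that is,
$$A=m\,\frac{\bar\omega-\Gamma\omega}{1-\Gamma^2}. \tag{S7}$$
For $u>0$, substitution gives (3) and (4). For $u=0$ it gives (5), with $h=m$. Conversely, a solution of (4) with $g<0$, or of (5), defines through (S7) a solution of (1) with $\theta=1$. This solution is unique by Lemma 1.

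### B. Boundary of the bulk region

Solutions of (1) satisfy $|A|,u\le1$. The subsequence argument of Section S2, with $\nu$ fixed and $\omega$ varying, shows that $A$ and $u$ are continuous. In particular, $\mathcal B$ is open.

At a non-regular point, $u=0$ and $\omega=\Gamma x_0A$ for some $x_0>0$ in the support of $\nu$. Then $\Gamma A^2=\langle x/(x_0-x)\rangle$ is real, so $\omega$ lies on an axis. For finitely supported or uniform $\nu$, such a point would have $\theta=\infty$, which is impossible.

Now take a regular point with $u=0$. There $A\neq0$, since otherwise (1) would give $A=1/\omega$. If $\Gamma\ne0$, it follows that $|\Omega|\ge c(1+x)$ on the support of $\nu$, for all nearby parameters. If $\Gamma=0$, then $\langle x^2\rangle\le|\omega|^2<\infty$. In both cases $\theta$ is continuous at this point, by dominated convergence. So $\theta=1$ at regular points of $\partial\mathcal B$.

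Outside $\overline{\mathcal B}$ we have $A=\langle x/\Omega\rangle$. At a regular point, the right-hand side is holomorphic in $(\omega,A)$, and its $A$-derivative has modulus at most $|\Gamma|\theta<1$. By the implicit function theorem, $A$ is holomorphic there. Continuity and Morera's theorem extend this across the axes, and (2) shows that $G$ is holomorphic too.

Finally, suppose that $\theta=1$ at a regular point outside $\overline{\mathcal B}$. Then $\theta=\langle|x/\Omega|^2\rangle$ has a local maximum there. The mean value inequality forces $x/\Omega$ to be locally constant in $\omega$ for $\nu$-almost every $x$. Then $A$ is constant, and so is $\omega=\Omega+\Gamma xA$, which is absurd. This proves Theorem 1(d).

### C. Positivity of the density

Near a solution with $u>0$, define the smooth function
$$K(\omega,A)=\max_{\tau>0}\big\{\langle\log(|\Omega|^2+x^2\tau)\rangle-\tau\big\}+\Gamma\operatorname{Re}A^2 .$$
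The maximum is at $\tau=u(A)^2$. Writing subscripts for complex derivatives, we have $K_\omega=\langle\bar\Omega/F\rangle$ and $K_A=\Gamma(A-T)$. The contraction estimate gives $|T_A|+|T_{\bar A}|<1$, so $A(\omega)$ and $G(\omega)$ are smooth.

Freezing $\tau$ gives a lower bound on $K$ that is exact at the given point. Along the complex line $(\omega+\alpha s,A+\lambda s)$, we therefore have
$$\partial_s\partial_{\bar s}K\ge\big\langle x^2u^2|\alpha-\Gamma x\lambda|^2/F^2\big\rangle . \tag{S8}$$
This proves positivity when $\Gamma=0$.

For $\Gamma\neq0$, we have $0\le K_{A\bar A}<|K_{AA}|$. Change variables to $B=A-\lambda\omega$, choosing $\lambda$ so that $K_{\omega B}=0$ at the given point. Along the solution, $K_B=0$ and $G=K_\omega$. With $b=\partial_\omega B$ and $b'=\partial_{\bar\omega}B$, differentiating $K_B=0$ yields
$$K_{BB}\,b+K_{B\bar B}\,\overline{b'}=0,\qquad K_{B\bar\omega}+K_{BB}\,b'+K_{B\bar B}\,\bar b=0 .$$
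The first equation gives $|b|\le|b'|$. The two together give
$$\partial_{\bar\omega}G=K_{\omega\bar\omega}+K_{\omega\bar B}\,\bar b=K_{\omega\bar\omega}+K_{B\bar B}\big(|b'|^2-|b|^2\big)\ge K_{\omega\bar\omega}.$$
By (S8) with $\alpha=1$, this is positive unless $\nu$ is supported on $\{0,x_0\}$ for some $x_0$. In that case $m=1/x_0$ and $G=\nu(\{0\})/\omega+A/x_0$, so positivity follows from (S7). This completes Theorem 1(c).

## S4. Removing the regularisation

### A. The least singular value

**Lemma 2.** *Let $X$ be a complex $n\times n$ matrix with deterministic diagonal and independent pairs $(X_{ij},X_{ji})$. Let $\tilde X$ be $X$ minus an independent copy. Suppose that:*

1. *all principal submatrices of $X$ are almost surely invertible;*
2. *$\max|X_{ij}|\le n^3$ with probability at least $1-1/n$;*
3. *$\mathbb P(|\alpha\tilde X_{ij}+\beta\tilde X_{ji}|\ge|\alpha|/n)\ge r$ for all $i\neq j$ and $\alpha,\beta\in\mathbb C$, where $rn\ge\log^{30}n$.*

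*Then $\|X^{-1}\|\le e^{C\log^2n}$ w.h.p.*

*Proof.* Let $\tau=n^{-6}$ and $t=\tau^{\lceil\log_2n\rceil}$. Let $\ell$ be the largest multiple of four below $n/\log^3n$. Call a vector *flat* if at least $\ell$ of its entries have modulus at least $t$ times the largest.

*Step 1: with probability $1-O(1/n)$, all rows and columns of $X^{-1}$ are flat.*

By transposition, it suffices to treat columns. Suppose that the bound in hypothesis 2 holds and that a column $w$, scaled to $\|w\|_\infty=1$, is not flat. The sets $S_d=\{j:|w_j|\ge\tau^d\}$ cannot more than double at every step. So for some $d<\lceil\log_2n\rceil$, the size $s=|S_{d+1}|$ satisfies $s\le2|S_d|$ and $s<\ell$.

Round $w$ to the lattice $\tau^{d+1}\mathbb Z[i]$ on $S_{d+1}$, and to zero elsewhere. The resulting vector $w'$ has at least $s/2$ entries of modulus at least $\tau^d/2$. Since $Xw$ has only one non-zero entry,
$$|(Xw')_i|\le\tau^d/n^2\quad\text{for all but one } i .$$
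For given $s$, there are at most $e^{Cs\log^2n}$ choices of $d$, $S_{d+1}$, $w'$ and the exceptional index.

Fix one choice. The variables $(Xw')_i$ with $i\notin S_{d+1}$ are independent. For each such $i$, some term of $\sum_j\tilde X_{ij}w'_j$ has modulus at least $\tau^d/(2n)$ with probability at least $1-(1-r)^{s/2}$. Given this event, the sum is that large with probability at least one half, as we see by flipping the sign of the first such term. Hence
$$\mathbb P\big(|(Xw')_i|\le\tau^d/n^2\big)^2\le1-c\min(1,rs).$$
The choice therefore has probability at most $e^{-cn\min(1,rs)}\le e^{-cs\log^3n}$. A union bound completes Step 1. The same argument applies to $X$ with any one index removed.

*Step 2: each row of $X^{-1}$ is unlikely to be large.*

We use Erdős's lemma [18]. A sum with independent fair signs, containing $k$ real terms of modulus at least $b/2$, lies in a given open interval of length $b$ with probability at most $k^{-1/2}$.

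Suppose that the $\zeta_j$ are independent symmetric complex variables, and that $\mathbb P(|\zeta_j|\ge b)\ge r$ for at least $\ell/4$ indices. Then
$$\mathbb P\Big(\Big|\sum_j\zeta_j\Big|<b/2\Big)\le\gamma:=C(r\ell)^{-1/2}. \tag{S9}$$
Indeed, by Chebyshev's inequality at least $r\ell/8$ terms reach modulus $b$, except with probability $C/(r\ell)$. We then condition on the terms up to sign, and apply Erdős's lemma to their real or imaginary parts.

Fix $i$, and let $R$ be the inverse of $X$ with index $i$ removed. Condition on $R$, assuming its rows and columns flat, and let $R_*$ be the largest modulus of its entries. Using the column through that entry, we find $\ell$ rows that each have $\ell$ entries of modulus at least $t^2R_*$. Let $I$ index half of these rows, and let $J$ contain all other indices of $R$. Each row in $I$ has at least $\ell/2$ such entries in the columns $J$.

The Schur complement $\Delta=X_{ii}-\sum_{j,k}X_{ij}R_{jk}X_{ki}$ depends on two independent families, the pairs $(X_{ij},X_{ji})$ with $j\in I$ and those with $j\in J$. Take two copies of each family. By Cauchy–Schwarz, applied twice, all four resulting values of $|\Delta|$ are below a level $\varepsilon$ with probability at least $\mathbb P(|\Delta|<\varepsilon)^4$. Up to sign, the alternating sum of the four values of $\Delta$ is
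$$\sum_{j\in I}\big(y_j\tilde X_{ij}+y_j'\tilde X_{ji}\big),\qquad y_j=\sum_{k\in J}R_{jk}\tilde X_{ki},\quad y'_j=\sum_{k\in J}\tilde X_{ik}R_{kj}.$$

By (S9) and Markov's inequality, half of the $y_j$ have modulus at least $t^2R_*/(2n)$, except with probability $2\gamma$. Condition on the $J$ variables and apply (S9) again. The alternating sum has modulus at least $t^2R_*/(4n^2)$, except with total probability $3\gamma$. Therefore
$$\mathbb P\big(|\Delta|<t^2R_*/(16n^2)\big)\le(3\gamma)^{1/4}=O(\log^{-27/8}n)=o(\ell/n).$$

Row $i$ of $X^{-1}$ has entries $1/\Delta$ and $-\sum_jX_{ij}R_{jk}/\Delta$. The bound in hypothesis 2 implies $1\le n^4R_*$, so these entries are at most $n^4R_*/|\Delta|$ in modulus. Thus row $i$ has an entry above $16n^6t^{-2}$ with probability $o(\ell/n)$.

*Step 3: conclusion.*

By Markov's inequality, w.h.p. fewer than $\ell$ rows have such an entry. Since the columns are flat, no entry of $X^{-1}$ exceeds $16n^6t^{-3}$. ∎

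### B. Proof of Theorem 1(b)

By Fubini's theorem, for almost every $\omega\neq0$, all principal submatrices of $\omega-a$ are almost surely invertible. Fix such an $\omega$.

We first set aside the nodes with $x_i\le p^{-2/5}$. Among them $f_{ij}\le p^{1/5}/N$, so by Chernoff's bound their subgraph has maximum degree at most $2p^{1/5}$ w.h.p. All weights are at most $p^{-1/3}$ w.h.p., so their block of $a$ has norm $o(1)$. Their block of $\omega-a$ therefore has a bounded inverse.

Let $X$ be the Schur complement of that block, indexed by the other $n\ge cN$ nodes. Condition on all edges touching the nodes set aside. Then $X$ is a deterministic matrix minus a principal block of $a$.

Hypothesis 1 of Lemma 2 holds by the choice of $\omega$. Hypothesis 2 holds w.h.p. over the conditioning, because $\mathbb E\sum a_{ij}^2=O(N)$. For hypothesis 3, an edge is present in one copy and absent from the other with probability at least $p^{1/5}/(2N)$. Also,
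$$\mathbb E_\pi|\alpha a_{12}+\beta a_{21}|^2\ge(1-|\Gamma|)(|\alpha|^2+|\beta|^2)/p .$$
The fourth-moment bound and the Paley–Zygmund inequality now give hypothesis 3 with $r=cp^{1/5}/N$. By Lemma 2 and block inversion, $\min_js_j\ge e^{-C\log^2N}$ w.h.p.

Take $\eta=\delta^{1/7}$, which is $O(p^{-\kappa/14})$ under (D). The inequality $\log(1+y)\le\frac y{1+y}\,[1+\log(1+y)]$, with $y=\eta^2/s_j^2$, gives w.h.p.
$$0\le\Phi_N(\omega,\eta)-\Phi_N(\omega,0)\le C\eta\log^2N\cdot\frac1N\sum_j\frac{\eta}{s_j^2+\eta^2}.$$
By (S6) and (D), this tends to zero in probability.

To integrate over $\omega$, restrict to the event $\sum a_{ij}^2\le C_0N$, which has probability $1-O(1/C_0)$. On this event $\int|\lambda|^2d\rho_N\le C_0$. So $\rho_N$ is tight and $\Phi_N(\cdot,0)$ is locally bounded in $L^2$. Also $\Phi_N(\omega,\eta)\le\log(1+2|\omega|^2+2C_0)$. By uniform integrability, the difference of the potentials tends to zero locally in $L^1$, in probability.

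For a smooth compactly supported $\varphi$, we conclude that, in probability,
$$\int\varphi\,d\rho_N=-\frac1\pi\int\partial_{\bar\omega}\varphi\;G_N(\omega,\eta)\,d^2\omega+o(1)\longrightarrow-\frac1\pi\int\partial_{\bar\omega}\varphi\;G\,d^2\omega .$$
The last step uses Section S2, with (S6) for domination. ∎

## S5. General results for symmetric matrices

For $\Gamma=1$, the matrix $a$ is symmetric. Repeat Section S2 A with the ordinary resolvent $(\omega-z)^{-1}$, and with $\operatorname{Im}\omega>0$ in place of $\eta$. This gives (S3) with $M(x)=1/(\omega-xA_N)$ and $\operatorname{Im}A_N\le0$.

By uniform integrability, every limit point of $A_N$ solves the second of Eqs. (6). For any solution with $\operatorname{Im}A\le0$, taking imaginary parts gives $\operatorname{Im}A<0$ and
$$-\operatorname{Im}A\,(1-\theta)=\operatorname{Im}\omega\,\langle x/|\Omega|^2\rangle>0 .$$
So $\theta<1$, and the solution is unique by Lemma 1. By (S3) and (S5), the Stieltjes transform of $\rho_N$ converges in probability to $G$. Together with tightness, this proves Theorem 2. ∎

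## S6. General results for the outlier eigenvalues

On $\mathcal E$ we have $u=0$ and $|\Gamma|\theta<1$. The implicit function theorem shows that $\mathcal E$ is open and that $A$ is holomorphic on it. Fix $\omega\in\mathcal E$. The $x_i$ are now bounded.

### A. Invertibility outside the bulk

We use the following theorem of Brailovskaya and van Handel [16, Sec. 2.3.2].

*Let $H$ be a deterministic self-adjoint $d\times d$ matrix plus a sum of independent centred self-adjoint matrices of norm at most $b$. Put $s^2=\|\mathbb E(H-\mathbb EH)^2\|$, and let $w^2$ be the norm of the covariance matrix of the entries of $H$. Let $H_{\rm free}$ have jointly semicircular entries with the same means and covariances. With probability at least $1-2/d$, every eigenvalue of $H$ is within*
$$C\big[(ws)^{1/2}(\log d)^{3/4}+w(\log d)^{1/2}+b^{1/3}(s\log d)^{2/3}+b\log d\big]$$
*of the spectrum of $H_{\rm free}$.*

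Delete all edges carrying a weight above $p^{-1/3}$. By (D), this leaves $a$ unchanged w.h.p., and it alters the first and second moments of the entries by $o(1/N)$. Apply the theorem to $H=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ with $Y=\omega-z$. We have $s=O(1)$, $w=O(N^{-1/2})$ and $b=O(p^{-1/3})$, so the error tends to zero. It therefore suffices to bound the inverse of $\omega-z_{\rm free}$.

On the full Fock space over the span of the $z_{ij}$, we have $z_{\rm free}=L+R$. Here $L_{ij}=l(z_{ij})$ and $R_{ij}=l(z_{ij})^*$, and the creation operators obey $l(f)^*l(g)=\mathbb E[fg]$. Let $D$ be a bounded diagonal matrix, and put $\hat D=(N^{-1}\sum_jx_jD_{jj})\operatorname{diag}(x_i)$. By (S1), in operator norm,
$$RDL=\Gamma\hat D+o(1),\qquad L^*DL=\hat D+o(1),\qquad RDR^*=\hat D+o(1).$$

Take $W=\operatorname{diag}(1/\Omega(x_i))$. The first relation gives a factorisation of the kind used by Lehner [19]:
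$$\omega-z_{\rm free}=(1-RW)\,W^{-1}(1-WL)+o(1).$$
Iterating the other two relations shows that, for each fixed $k$,
$$\|(WL)^k\|^2,\ \|(RW)^k\|^2\le C\theta^{k-1}+o(1).$$
Since $\theta<1$, we can choose $k$ to make these bounds less than $1/4$. All three factors then have bounded inverses.

Hence $\|(\omega-z)^{-1}\|\le C$ w.h.p. The least singular value is Lipschitz in $\omega$, so this bound is uniform on compact subsets of $\mathcal E$. As $L$ and $R$ are bounded, we also obtain $\|a\|\le C$ w.h.p.

### B. Location of the outliers

Return to the untruncated matrix and the notation of Section S2, with $\eta=\delta^{1/7}$. Let $V$ be the column of $2\times2$ blocks $v_iI_2$. Block inversion gives
$$(\mathcal GV)_i=\mathcal G_{ii}(v_i+\xi_i),\qquad V^T(\mathcal G-\mathcal G^{(i)})V=(v_i+\xi_i')\,\mathcal G_{ii}\,(v_i+\xi_i),$$
where $\xi_i=\sum_jZ_{ij}(\mathcal G^{(i)}V)_j$ and $\xi'_i=\sum_j(V^T\mathcal G^{(i)})_jZ_{ji}$. Both are centred. By (S1) and (D), their second moments are $O(1/(N\eta^2))$ and their fourth moments are $O(1/(Np\eta^4))$.

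The first identity and (S3) give
$$\mathbb E\,V^T\mathcal GV=\langle x^2M\rangle_N+O(\epsilon\eta^{-4}).$$
The second identity and Efron–Stein bound the variance by $C/(p\eta^6)$. Both errors tend to zero.

The upper left $N\times N$ block of $\mathcal G$ is within $\eta^2\|Y^{-1}\|^3$ of $Y^{-1}$. Section S2 gives $(A_N,u_N,u_N')\to(A,0,0)$. Therefore, in probability,
$$v^T(\omega-z)^{-1}v\longrightarrow\langle x^2/\Omega\rangle .$$
The resolvent bound makes the left-hand side equicontinuous w.h.p., so the convergence is uniform on compact subsets of $\mathcal E$.

Finally, put $z'=a-\mu vv^T$. By (S5), it is within $O(1/N)$ of $z$ in norm. As in Refs. [3, 20], the rank-one determinant identity gives
$$\frac{\det(\omega-a)}{\det(\omega-z')}=1-\mu\,v^T(\omega-z')^{-1}v\longrightarrow1-\mu\langle x^2/\Omega\rangle,$$
uniformly on $\overline O$, in probability. W.h.p. the denominator has no zeros there. Rouché's theorem proves Theorem 3. ∎
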